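# Exact convergence thresholds for interior point continuous trajectories in convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qian, Liao and Sun studied three interior point continuous trajectories for linearly constrained convex programming. Each depends on a barrier exponent $r$, and $r=1$ gives the logarithmic barrier. Their primal convergence theorem needs strict complementarity or an analytic objective when $r=1$, and an analytic objective when $r>1$. For strictly feasible problems with a nonempty bounded optimal set, we replace these hypotheses by conditions on an order of complementarity $\kappa$, where $\kappa=1$ means strict complementarity. For $r=1$, the trajectories converge if $\kappa\le2$ and the objective is $C^3$, or if $\kappa<\infty$ and the objective is $C^\infty$. The limit is identified and need not be the analytic center. Conversely, if the objective is $C^\infty$, $\kappa=\infty$ and the optimal solution is not unique, then a convex perturbation that is flat on the optimal set destroys convergence for $r=1$. Under strict complementarity and with a $C^3$ objective, the trajectories converge for all $r\le2$. Examples show that, for $C^\infty$ objectives, the exact ranges of guaranteed convergence are $r\le2$ under strict complementarity, $r\le1$ under finite order, and $r<1$ in general.

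**Keywords:** continuous trajectory, central path, convex programming, strict complementarity, finite type

**AMS Subject Classification:** 90C25, 90C51, 34D05

## 1. Introduction

We study the problem

$$\min\ f(x)\quad\text{s.t.}\quad Ax=b,\ \ x\ge0, \tag{P}$$

in which $f\in C^3(R^n)$ is convex and $A\in R^{m\times n}$ has rank $m<n$. Write

$$\mathcal P^+=\{x\mid Ax=b,\ x\ge0\},\qquad \mathcal P^{++}=\{x\mid Ax=b,\ x>0\},$$

and let $S$ and $f^*$ be the optimal set and the optimal value. The next assumption is in force everywhere.

**Assumption 1.** The set $\mathcal P^{++}$ is nonempty, and $S$ is nonempty and bounded.

Cluster points of interior point trajectories are optimal, but convergence is a separate question when $S$ has more than one point. The logarithmic central path of (P) is known to converge under strict complementarity (McLinden [1]), for analytic $f$ (Monteiro and Zhou [2]), and when $\nabla^2f$ has a constant kernel (Graña Drummond and Svaiter [3]). McCormick and Witzgall [4] treated weakly analytic data, and Wright and Orban [5] studied degenerate isolated solutions under second-order conditions. In semidefinite programming, Halická, de Klerk and Roos [6] proved convergence by algebraic geometry and showed that the limit can differ from the analytic center.

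On the negative side, Gilbert, Gonzaga and Karas [7] constructed oscillating central paths with $C^\infty$ data, for problems not of the form (P). Bolte and Pauwels [8] obtained a nonconvergent path from a specially constructed Legendre barrier.

The closest work is that of Qian, Liao and Sun [9]. Their three trajectories depend on parameters $\gamma_1,\gamma_2>0$, and we put $r=\gamma_1/\gamma_2$. By [9, Theorems 2.11, 3.3 and 4.6], the dual slack always converges, and the primal variable converges in three cases: $r<1$; $r=1$ with strict complementarity; and $f$ analytic.

We introduce an order of complementarity $\kappa\in\{1,2,\dots,\infty\}$. It is the highest order to which $f-f^*$ vanishes along a feasible ray that starts in the relative interior of $S$ and leaves the smallest face of $\mathcal P^+$ containing $S$. The following results hold for all three trajectories, all weights and all interior initial points.

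1. For $r=1$, the trajectories converge if $\kappa\le2$, or if $f\in C^\infty$ and $\kappa<\infty$ (Theorem 3.3). This covers the three conditions from [1–3]. It also covers every $C^3$ objective with quadratic growth and every $C^\infty$ objective with a Hölder error bound.
2. For $r=1$, $f\in C^\infty$ and a nonsingleton $S$, finiteness of $\kappa$ is the weakest sufficient condition that depends only on the constraints, on $S$, and on the derivatives of $f$ at points of $S$ (Theorem 3.5 and Corollary 3.6).
3. Strict complementarity suffices for all $r\le2$, including the inverse barrier $r=2$ (Theorem 4.1).
4. There are $C^\infty$ problems on which every trajectory fails to converge: one with quadratic growth, for all $r>1$, and one with strict complementarity, for all $r>2$ (Theorem 4.2).

Weak analyticity is a global condition that allows some infinitely flat objectives, so our hypothesis does not contain it.

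Three earlier ideas enter the proofs. The anisotropic scaling in Section 3.1 adapts Schulz's normal form for convex functions of finite type [10]; see also [11]. Here it must respect the feasible cone, allow flat directions, and hold uniformly on $S$. Identifying a limit through rescaled minimization problems is a standard technique [12, 13]. The idea of making a path zigzag by changing the objective at successively smaller scales comes from [7].

We write $F=f-f^*$. The norm $\|\cdot\|$ is Euclidean, $e$ is the vector of ones, and $e_i$ is the $i$th unit vector. The letters $c,C$ denote positive constants that may change between lines. We fix $x^*$ in the relative interior $\operatorname{ri}S$ and set

$$B=\{i\mid x_i^*>0\},\qquad N=\{i\mid x_i^*=0\}.$$

Then $u_N=0$ for all $u\in S$, and $u_B>0$ for all $u\in\operatorname{ri}S$. A $C^\infty$ function is *flat on $S$* if it vanishes on $S$ together with all its derivatives.

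Section 2 puts the three trajectories in a common form and defines $\kappa$. Section 3 deals with $r=1$, and Section 4 with general $r$. Section 5 concludes.

## 2. The three continuous trajectories

The first two trajectories of [9] solve

$$
\begin{cases}
-\nabla^2f(x)\dot x+A^T\dot y+\dot z=0,\qquad A\dot x=0,\\[2pt]
\dfrac{d}{dt}\big(x_i^{\gamma_1}z_i^{\gamma_2}\big)=-x_i^{\gamma_1}z_i^{\gamma_2}+\sigma\mu w_i,\qquad i=1,\dots,n,
\end{cases}\tag{1}
$$

where $\mu=\frac1n\sum_ix_i^{\gamma_1}z_i^{\gamma_2}$, $w>0$ and $e^Tw=n$. At the initial time $t_0>0$ one requires $x\in\mathcal P^{++}$ and $z=\nabla f(x)-A^Ty>0$. The choice $0<\sigma<1$ gives the weighted primal-dual path-following trajectory, and $\sigma=0$ gives the extended primal-dual affine scaling trajectory.

The third, the weighted central path family, solves

$$\dot x=-\big[rI+tD\Pi D\nabla^2f(x)\big]^{-1}D\Pi D\nabla f(x),\qquad x(t_0)\in\mathcal P^{++}. \tag{2}$$

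Here $D=\operatorname{diag}\big(w_i^{-1/(2\gamma_2)}x_i^{(1+r)/2}\big)$ with $w>0$, and $\Pi$ is the orthogonal projector onto $\ker(AD)$.

Convexity and Assumption 1 give

$$F(x)\ge c\|x\|-C\qquad(x\in\mathcal P^+). \tag{3}$$

Hence $f-\sum_i\ln x_i$ has a minimizer on $\mathcal P^{++}$, and so initial points for (1) exist.

### 2.1. Properties of the trajectories

Call a continuous curve $x:[t_0,\infty)\to\mathcal P^{++}$ an *$r$-trajectory* if

$$\nabla f(x(t))-z(t)\in\operatorname{range}A^T,\qquad z_i(t)=\nu(t)\big(\omega_i(t)x_i(t)^{-r}+p_i\big), \tag{4}$$

where $p\in R^n$ is constant, $\nu$ is continuous and positive with $\nu(t)\to0$, and $0<\omega(t)\to\bar\omega>0$.

**Lemma 2.1.** *The $x$-components of the solutions of (1) and (2) are $r$-trajectories.*

*Proof.* By [9, Theorems 2.3, 2.4, 2.6 and Section 3.1], the solution of (1) exists on $[t_0,\infty)$ and keeps $x\in\mathcal P^{++}$ and $z=\nabla f(x)-A^Ty>0$. Let $\pi_i=x_i^{\gamma_1}z_i^{\gamma_2}/\mu$. The last line of (1) gives $\dot\mu=-(1-\sigma)\mu$ and $\dot\pi_i=\sigma(w_i-\pi_i)$. Thus (4) holds with $\nu=\mu^{1/\gamma_2}$, $\omega_i=\pi_i^{1/\gamma_2}$ and $p=0$.

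By [9, Theorem 4.2], the solution of (2) exists on $[t_0,\infty)$, stays in $\mathcal P^{++}$, and satisfies (4) with $\nu=1/t$, $\omega_i=w_i^{1/\gamma_2}$ and a constant $p$. $\square$

Let $\phi(s)=-\ln s$ if $r=1$, and $\phi(s)=s^{1-r}/(r-1)$ otherwise. At $s=0$, $\phi$ is given its limiting value. Condition (4) says that

$$x(t)\ \text{ minimizes }\ \frac{F}{\nu(t)}+\Phi_t\ \text{ on }\mathcal P^{++},\qquad \Phi_t(x)=\sum_{i=1}^n\omega_i(t)\phi(x_i)-p^Tx. \tag{5}$$

The *analytic center* is the unique minimizer on $S$ of

$$\Psi(u)=\sum_{i\in B}\bar\omega_i\phi(u_i)-p^Tu .$$

### 2.2. Optimality of the cluster points

We need the optimality of cluster points in a quantitative form.

**Lemma 2.2.** *Every $r$-trajectory is bounded, and its cluster points lie in $S$. If $r\ge1$, then $z_B(t)\to0$, and for large $t$,*

$$\min_i x_i(t)\ge c\,\nu(t)^{1/r},\qquad F(x(t))\le C\,\nu(t)^{1/r}.$$

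*Proof.* Fix $\tilde x\in\mathcal P^{++}$ and write $x=x(t)$. By convexity and by the monotonicity of $s^{-r}$, for large $t$,

$$f(x)-f(\tilde x)\le\sum_iz_i(x_i-\tilde x_i),\qquad z_i(x_i-\tilde x_i)\le\nu(\omega_i\tilde x_i^{-r}+p_i)(x_i-\tilde x_i)\le C\nu\|x-\tilde x\|.$$

With (3), this shows that $x(t)$ is bounded and that $\limsup f(x(t))\le f(\tilde x)$. Since $\mathcal P^{++}$ is dense in $\mathcal P^+$, all cluster points are optimal.

The sum above is bounded below and each term is bounded above, so each term is bounded. Hence $z_i\le C$ whenever $x_i\le\tilde x_i/2$, and this gives $x_i\ge c\nu^{1/r}$. For $r\ge1$, the inequality $F(x)\le z^T(x-x^*)$ now yields

$$F(x)+\nu\sum_{i\in B}\omega_ix_i^*x_i^{-r}\le\nu\sum_{i=1}^n\omega_ix_i^{1-r}+C\nu\le C\nu^{1/r}.$$

Both remaining claims follow. $\square$

### 2.3. The order of complementarity

Let $K_0=\{d\mid Ad=0,\ d_N\ge0\}$ be the cone of feasible directions at $x^*$. For $j\ge0$ put

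$$K_j=\{d\in K_0\mid F(x^*+sd)=o(s^j)\text{ as }s\downarrow0\},\qquad V_j=\operatorname{span}K_j.$$

These are decreasing sequences of sets. Since $\mathcal P^{++}\neq\emptyset$, we have $V_0=\ker A$. The subspaces $V_j$ are eventually constant, and we call their final value $V_\infty$.

**Definition 2.3.** For $i\in N$, let $k_i$ be the least $j\ge1$ such that $d_i=0$ for all $d\in K_j$, with $k_i=\infty$ if there is no such $j$. The *order of complementarity* is $\kappa=\max_{i\in N}k_i$, with $\kappa=1$ if $N=\emptyset$.

For $u\in S$, convexity gives

$$-F(u-d)\le F(u+d),\qquad F\Big(u+\sum_{l=1}^Md^l\Big)\le\frac1M\sum_{l=1}^MF(u+Md^l). \tag{6}$$

Since $F\ge0$ on $\mathcal P^+$, each $K_j$ is a convex cone, and it contains $S-x^*$. By adding elements of $K_j$ we can choose

$$\bar d^{\,j}\in K_j\quad\text{with}\quad \bar d^{\,j}_i>0\ \text{ for all } i\in N\text{ with }k_i>j. \tag{7}$$

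**Lemma 2.4.**

(i) *If $u\in S$, $d\in K_0$ and $\limsup_{s\downarrow0}s^{-j}F(u+sd)\le0$, then $d\in K_j$. In particular, $K_j$ does not depend on the choice of $x^*\in\operatorname{ri}S$.*

(ii) *If $f\in C^{j+1}$, then $|F(u+d)|\le C\|d\|^{j+1}$ for all $u\in S$ and all $d\in V_j$ with $\|d\|\le1$.*

*Proof.* Proof of (i). Write $x^*=\theta u+(1-\theta)u'$ with $u'\in S$ and $0<\theta<1$. For small $s>0$ we have $0\le F(x^*+\theta sd)\le\theta F(u+sd)$.

Proof of (ii). Let $u\in\operatorname{ri}S$. For $d\in K_j$, part (i) and Taylor's formula give $F(u+sd)=O(|s|^{j+1})$ for both signs of $s$. By (6), the same holds for $d\in V_j$. So all derivatives of order at most $j$ of $F(u+\cdot)|_{V_j}$ vanish at $0$. By continuity they vanish for every $u\in S$. Taylor's formula and the compactness of $S$ finish the proof. $\square$

The convex function

$$g(x)=F(x)-\nabla f(x^*)^T(x-x^*) \tag{8}$$

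is nonnegative on $R^n$ and zero on $S$. Hence $\nabla g=0$ on $S$, that is, $\nabla f$ is constant on $S$. Strict complementarity therefore amounts to the existence of

$$z^*\in\nabla f(x^*)+\operatorname{range}A^T\quad\text{with}\quad z_B^*=0,\ \ z_N^*>0. \tag{9}$$

**Lemma 2.5.**

(i) *Strict complementarity holds if and only if $\kappa=1$.*

(ii) *If $\operatorname{dist}(x,S)^k\le CF(x)$ for a positive integer $k$ and all $x\in\mathcal P^+$ near $S$, then $\kappa\le k$.*

(iii) *If $\ker\nabla^2f(x)$ does not depend on $x$, then $\kappa\le2$.*

(iv) *If $f$ is analytic on $R^n$, then $\kappa<\infty$, and $a^T\nabla f\equiv0$ for every $a\in V_\infty$.*

*Proof.* Proof of (i). The cone $K_1$ is the optimal set of the linear program $\min\{\nabla f(x^*)^Td\mid d\in K_0\}$. By complementary slackness and the Goldman–Tucker strict complementarity theorem, $d_N=0$ on $K_1$ exactly when a vector as in (9) exists.

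Proof of (ii). For $d\in K_k$ and $i\in N$ we get $0\le(sd_i)^k\le CF(x^*+sd)=o(s^k)$.

Proof of (iii). If $d\in K_2$, then $\nabla f(x^*)^Td=0$ and $d\in\ker\nabla^2f(x^*)$. So $f$ is constant on the line $x^*+Rd$. Then $x^*+sd\in S$ for small $s>0$, and $d_N=0$.

Proof of (iv). By Lemma 2.4(ii) and analyticity, $F=0$ on $x^*+V_\infty$. For large $j$ we have $K_j\subset V_\infty$, so $d_N=0$ on $K_j$ as in (iii). A finite convex function that is constant on a line is constant on every parallel line [14, Corollary 8.6.1], which gives the last claim. $\square$

Our examples use the function $\psi$ that vanishes on $(-\infty,0]$ and has $\psi'(0)=0$ and $\psi''(s)=\exp(-s-1/s)$ for $s>0$. It is convex and $C^\infty$, and it is strictly increasing on $[0,\infty)$. Its derivatives of positive order are bounded, so $\psi(s)\le C|s|$.

**Lemma 2.6.** *Let $g_0\ge0$ be convex and $C^\infty$ on $\{\|x\|<5\}$. There is a convex function in $C^\infty(R^n)$ that equals $g_0$ for $\|x\|\le2$ and is positive for $\|x\|>2$.*

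*Proof.* Take a smooth cutoff $\zeta\ge0$ equal to $1$ for $\|x\|\le3$ and to $0$ for $\|x\|\ge4$. The function $\psi(\|x\|^2-4)$ is convex, and its Hessian is at least $2\psi'(5)I$ for $\|x\|\ge3$. So $\zeta g_0+M\psi(\|x\|^2-4)$ works for large $M$. $\square$

## 3. The trajectories with the logarithmic barrier

Call a positive integer $q$ *admissible* if $f\in C^{q+1}$ and $q$ is divisible by every $j\in\{1,\dots,q\}$ with $V_j\ne V_{j-1}$. The value $q=2$ is always admissible. If $f\in C^\infty$, then $q=l!$ is admissible for all large $l$, and for such $q$ we have $V_q=V_\infty$.

### 3.1. Properties of the objective near the optimal set

Fix an admissible $q$. Let $E_j$ be the orthogonal complement of $V_j$ in $V_{j-1}$, and put

$$E=E_1\oplus\dots\oplus E_q,\qquad U=V_q.$$

Then $\ker A=E\oplus U$ and $S-S\subset U$. For $v=\sum_jv^{(j)}$ with $v^{(j)}\in E_j$, and for $\tau>0$, define

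$$\delta_\tau v=\sum_{j=1}^q\tau^{1/j}v^{(j)}.$$

Let $J=\{i\in N\mid k_i\le q\}$. For $i\in J$, let $\ell_i(v)$ be the $i$th coordinate of $v^{(k_i)}$. The $i$th coordinate vanishes on $V_{k_i}$, which contains $U$ and every $E_j$ with $j>k_i$. Hence, as $\tau\downarrow0$,

$$(u+a+\delta_\tau v)_i=\tau^{1/k_i}\big(\ell_i(v)+o(1)\big)\qquad(i\in J), \tag{10}$$

uniformly for $u\in S$, $a\in U$ and bounded $v\in E$. Some $v$ has $\ell(v)>0$: take for $v^{(j)}$ the $E_j$-component of the vector $\bar d^{\,j-1}$ in (7).

**Lemma 3.1.** *There is a polynomial $P(u,v)$ in $v\in E$, whose coefficients are $C^1$ functions of $u\in R^n$, with the following properties.*

(i) *As $\tau\downarrow0$, uniformly for $u\in S$ and bounded $v\in E$,*

$$F(u+\delta_\tau v)=\tau P(u,v)+o(\tau),\qquad |a^T\nabla f(u+\delta_\tau v)|\le C\tau\|a\|\quad(a\in U).$$

(ii) *$P$ is jointly convex on $S\times E$, and $P(u,\delta_\tau v)=\tau P(u,v)$.*

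(iii) *If $u\in S$, $v\ne0$ and $\ell(v)\ge0$, then $P(u,v)>0$.*

*Proof.* Proof of (i). Let $u\in S$. By Lemma 2.4(ii) and (6), for each fixed $(v,a)\in E\times U$,

$$F\big(u+\delta_\tau v+\tau^{1/(q+1)}a\big)=O(\tau).$$

Let $T_u(v,a)$ be the Taylor polynomial of degree $q$ of $(v,a)\mapsto F(u+v+a)$. The displacement above is $O(\tau^{1/(q+1)})$, so the Taylor remainder is $O(\tau)$. Therefore $T_u(\delta_\tau v,\tau^{1/(q+1)}a)=O(\tau)$.

Give weight $1/j$ to linear coordinates on $E_j$, and weight $1/(q+1)$ to linear coordinates on $U$. The last estimate holds for every $(v,a)$, so every monomial of $T_u$ has weight at least $1$.

Now consider a monomial of $T_u$ that is linear in $a$. Its factor in $v$ has weight at least $1-1/(q+1)$, which exceeds $1-1/q$. By admissibility, this weight is an integer multiple of $1/q$. It is therefore at least $1$.

Since $\|\delta_\tau v\|=O(\tau^{1/q})$, Taylor's formula gives, with the required uniformity,

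$$F(u+\delta_\tau v)=T_u(\delta_\tau v,0)+O(\tau^{1+1/q}),$$
$$a^T\nabla f(u+\delta_\tau v)=a^T\nabla_aT_u(\delta_\tau v,0)+O(\tau\|a\|).$$

Let $P(u,\cdot)$ be the part of $T_u(\cdot,0)$ of weight exactly $1$. Its coefficients are linear combinations of derivatives of $f$ of order at most $q$, so they are $C^1$ on $R^n$. Both estimates in (i) follow.

Proof of (ii). On $S\times E$, $P$ is the pointwise limit of the convex functions $F(u+\delta_\tau v)/\tau$. Homogeneity holds by definition.

Proof of (iii). Suppose that $P(u,v)\le0$, and let $j$ be the least index with $v^{(j)}\ne0$. By (ii) and $P(u,0)=0$, for $\tau\ge1$,

$$P(u,\tau^{-1/j}\delta_\tau v)\le\tau^{1-1/j}P(u,v)\le0.$$

Letting $\tau\to\infty$ gives $P(u,v^{(j)})\le0$.

For $i\in N$, the $i$th coordinate of $v^{(j)}$ is zero if $k_i<j$, and it equals $\ell_i(v)\ge0$ if $k_i=j$. By (7), $d=v^{(j)}+M\bar d^{\,j}$ belongs to $K_0$ for large $M$. Part (i) and Lemma 2.4(ii) give

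$$F(u+sd)\le\tfrac12F(u+2sv^{(j)})+\tfrac12F(u+2sM\bar d^{\,j})=\tfrac12(2s)^jP(u,v^{(j)})+o(s^j).$$

By Lemma 2.4(i), $d\in K_j$. Then $v^{(j)}\in V_j\cap E_j=\{0\}$, a contradiction. $\square$

The next lemma needs no rate of convergence in the directions of $U$. This is what allows $f$ to be flat in those directions.

**Lemma 3.2.** *Let $x^l\in\mathcal P^+$ converge to $u\in S$, and suppose that $F(x^l)=O(\tau_l)$ with $0<\tau_l\to0$. Write*

$$x^l=u+a^l+\delta_{\tau_l}v^l,\qquad a^l\in U,\ v^l\in E.$$

*Then $(v^l)$ is bounded. Along any subsequence on which $v^l\to v$, we have $\liminf F(x^l)/\tau_l\ge P(u,v)$.*

*Proof.* Both $a^l$ and $\delta_{\tau_l}v^l$ tend to zero. If $v^l\to v$, then convexity and Lemma 3.1(i) give

$$F(x^l)\ge F(u+\delta_{\tau_l}v^l)-C\tau_l\|a^l\|=\tau_l\big(P(u,v)+o(1)\big). \tag{11}$$

Suppose that $\|v^l\|\to\infty$ along a subsequence. Write $v^l=\delta_{\lambda_l}\hat v^l$ with $\|\hat v^l\|=1$ and $\lambda_l\to\infty$, and assume that $\hat v^l\to\hat v$. Since $\delta_{\lambda_l\tau_l}\hat v^l\to0$, we have $\lambda_l\tau_l\to0$. By (10), $\ell(\hat v)\ge0$. Applying (11) with $(\lambda_l\tau_l,\hat v^l)$ in place of $(\tau_l,v^l)$ gives

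$$P(u,\hat v)\le\liminf\frac{F(x^l)}{\lambda_l\tau_l}=0.$$

This contradicts Lemma 3.1(iii). $\square$

### 3.2. Convergence of the trajectories

Given a $1$-trajectory, let $\mathcal D=\{(u,v)\in S\times E\mid u_B>0,\ \ell(v)>0\}$, which is nonempty. Define

$$\Lambda(u,v)=P(u,v)+\Psi(u)-\sum_{i\in J}\bar\omega_i\ln\ell_i(v)\qquad\text{on }\mathcal D,$$

and set $\Lambda=+\infty$ on the rest of $S\times E$.

**Theorem 3.3.** *Suppose that some $q\ge\kappa$ is admissible. This holds if $\kappa\le2$, and also if $f\in C^\infty$ and $\kappa<\infty$. Then every $1$-trajectory converges. More precisely, $\Lambda$ has a minimizer $(\bar u,\bar v)$, the vectors $\bar u$ and $\ell(\bar v)$ are the same for all minimizers, and*

$$x(t)\to\bar u,\qquad \bar u_B>0,\qquad \frac{x_i(t)}{\nu(t)^{1/k_i}}\to\ell_i(\bar v)>0\quad(i\in N).$$

*Proof.* Here $J=N$. By (5), $x(t)$ minimizes

$$G_t(x)=\frac{F(x)}{\nu(t)}+\Phi_t(x)+\sum_{i\in J}\frac{\omega_i(t)}{k_i}\ln\nu(t) \tag{12}$$

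on $\mathcal P^{++}$. Let $(u,v)\in\mathcal D$. By (10), $u+\delta_{\nu(t)}v\in\mathcal P^{++}$ for large $t$. By (10) and Lemma 3.1(i),

$$G_t(u+\delta_{\nu(t)}v)\to\Lambda(u,v).$$

Take any $t_l\to\infty$, and write $x^l=x(t_l)$ and $\nu_l=\nu(t_l)$. By Lemmas 2.2 and 3.2, along a subsequence,

$$x^l=\bar u+a^l+\delta_{\nu_l}v^l\to\bar u\in S,\qquad a^l\in U,\qquad v^l\to\bar v.$$

By (10), $x^l_i/\nu_l^{1/k_i}\to\ell_i(\bar v)\ge0$ for $i\in N$. Lemma 3.2 and the minimality of $x^l$ now give

$$\Lambda(\bar u,\bar v)\le\liminf G_{t_l}(x^l)\le\Lambda(u,v).$$

The first inequality also holds if $(\bar u,\bar v)\notin\mathcal D$, because one logarithmic term then tends to $+\infty$ while all other terms are bounded below. Hence $(\bar u,\bar v)$ lies in $\mathcal D$ and minimizes $\Lambda$.

The function $\Lambda$ is the sum of a convex function and a strictly convex function of $(u_B,\ell(v))$. All minimizers thus share $u_B$ and $\ell(v)$, and they have $u_N=0$. Since the sequence $t_l$ was arbitrary, the stated limits exist. $\square$

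**Example 3.4.** Let $n=3$, with the constraint $x_1+x_2=1$. Let $\beta$ be positive, concave and $C^\infty$ on $(-5,5)$, and obtain $f$ from $x_3^2/\beta(x_1)$ by Lemma 2.6. Then $S$ is the segment $[e_1,e_2]$, $\kappa=2$, and $P(u,v)=v_3^2/\beta(u_1)$. For the ordinary central path, $\bar\omega=e$ and $p=0$. Minimizing $\Lambda$ over $v$ shows that $x_1(t)$ tends to the minimizer of

$$-\ln s-\ln(1-s)-\tfrac12\ln\beta(s).$$

The limit is the analytic center only if $\beta'(1/2)=0$.

### 3.3. Nonconvergence under flat perturbations

**Theorem 3.5.** *Suppose that $f\in C^\infty$, that $\kappa=\infty$, and that $S$ has more than one point. Then there is a convex $h\in C^\infty(R^n)$, nonnegative and flat on $S$, such that no $1$-trajectory for the objective $f+h$ converges. The objectives $f$ and $f+h$ have the same optimal set.*

*Proof.* The last claim follows from $h\ge0$ and $h|_S=0$. Choose an admissible $q$ with $U=V_\infty$. Then $N_\infty=N\setminus J$ consists of the indices with $k_i=\infty$, and it is nonempty. Put

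$$\chi(x)=\sum_{i\in N_\infty}x_i,\qquad Y=\{a_{N_\infty}\mid a\in U\}.$$

By (7), the subspace $Y$ contains a positive vector.

*Step 1: construction of $h$.* Let $(\alpha_l)$ be a sequence of affine functions with rational coefficients that are positive on $S$, in which each such function occurs infinitely often. Define

$$\eta(\rho)=\exp(-1/\rho)+\max\{|F(u+a)|:\ u\in S,\ a\in U,\ \|a\|\le\sqrt\rho\}.$$

By Lemma 2.4(ii), $\eta(\rho)=O(\rho^j)$ as $\rho\downarrow0$, for every $j$. Set

$$\nu_l=l\,\eta(\rho_l),\qquad h_l(x)=l\,\nu_l\,\psi\big(\chi(x)/\rho_l-\alpha_l(x)\big).$$

The numbers $\rho_l>0$ are chosen one after another, so small that:

a) $\rho_l\le1/l$ and $\nu_l\le\rho_l^{\,l}$;

b) on $\{\|x\|\le l\}$, all partial derivatives of $h_l$ of orders $0,\dots,l$ are at most $2^{-l}\min\{1,\nu_1,\dots,\nu_{l-1}\}$ in absolute value;

c) $h_1,\dots,h_{l-1}$ vanish at all points within distance $\sqrt{\rho_l}$ of $S$.

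Conditions a) and b) can be met by the decay of $\eta$, since for fixed $l$ the derivatives in b) are $O(\eta(\rho_l)\rho_l^{-l})$. Condition c) can be met because each $h_j$ vanishes near $S$. The sum $h=\sum_lh_l$ converges locally uniformly with all its derivatives. So $h$ is $C^\infty$, convex, nonnegative and flat on $S$.

Suppose that a $1$-trajectory for $f+h$ converges to $\bar u\in S$. For large $l$, choose $t_l\to\infty$ with $\nu(t_l)=\nu_l$. With $G_t$ as in (12), the point $x^l=x(t_l)$ minimizes

$$\tilde G_l=G_{t_l}+\frac{h}{\nu_l}+\sum_{i\in N_\infty}\omega_i(t_l)\ln\rho_l$$

on $\mathcal P^{++}$. Here $F$ and $P$ still refer to $f$, while $\Psi$ and $\Lambda$ use the data $\bar\omega,p$ of the trajectory. By a), $\delta_{\nu_l}v=o(\rho_l)$ uniformly for bounded $v$. Fix a function $\alpha$ from the sequence, and consider only the indices $l$ with $\alpha_l=\alpha$.

*Step 2: an upper bound.* Take $(u,v)\in\mathcal D$ and $a\in U$ with $a_{N_\infty}>0$ and $\chi(a)<\alpha(u)$. Put

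$$\tilde x^l=u+\rho_la+\delta_{\nu_l}v.$$

For large $l$, this point lies in $\mathcal P^{++}$, and $h_1,\dots,h_l$ vanish at it. By b), $h(\tilde x^l)\le2^{-l}\nu_l$. For fixed $0<\theta<1$,

$$F(\tilde x^l)\le(1-\theta)F\Big(u+\delta_{\nu_l}\frac{v}{1-\theta}\Big)+\theta F\Big(u+\frac{\rho_la}{\theta}\Big).$$

The last term is at most $\eta(\rho_l)=\nu_l/l$ for large $l$. Divide by $\nu_l$, let $l\to\infty$, and then let $\theta\downarrow0$. This gives $\limsup F(\tilde x^l)/\nu_l\le P(u,v)$. Therefore

$$\limsup\tilde G_l(x^l)\le\limsup\tilde G_l(\tilde x^l)\le\Lambda(u,v)-\sum_{i\in N_\infty}\bar\omega_i\ln a_i. \tag{13}$$

*Step 3: a lower bound.* Lemma 2.2, applied to $f+h$, shows that $F(x^l)$ and $h(x^l)$ are $O(\nu_l)$. By Lemma 3.2, $x^l=\bar u+a^l+\delta_{\nu_l}v^l$ with $a^l\in U$ and $v^l$ bounded. Moreover $\psi(\chi(x^l)/\rho_l-\alpha(x^l))=O(1/l)$, so

$$\limsup\chi(x^l)/\rho_l\le\alpha(\bar u).$$

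Along a subsequence, $v^l\to\bar v$ and $x^l_{N_\infty}/\rho_l\to\xi\ge0$, with $e^T\xi\le\alpha(\bar u)$. Also $\xi=\lim a^l_{N_\infty}/\rho_l\in Y$. Since $h\ge0$, Lemma 3.2 and (10) give

$$\liminf\tilde G_l(x^l)\ge\Lambda(\bar u,\bar v)-\sum_{i\in N_\infty}\bar\omega_i\ln\xi_i. \tag{14}$$

By (13) the right side is finite, so $(\bar u,\bar v)\in\mathcal D$ and $\xi>0$.

*Step 4: the contradiction.* Let $\Omega=\sum_{i\in N_\infty}\bar\omega_i>0$. By scaling, there is a finite constant $c_0$ such that, for all $s>0$,

$$\inf\Big\{-\sum_{i\in N_\infty}\bar\omega_i\ln\xi_i:\ \xi\in Y,\ \xi>0,\ e^T\xi\le s\Big\}=c_0-\Omega\ln s.$$

The infimum is unchanged if $e^T\xi<s$ is required. So (13) and (14) imply

$$\Lambda(u,v)-\Lambda(\bar u,\bar v)\ge\Omega\ln\frac{\alpha(u)}{\alpha(\bar u)}\qquad\text{for all }(u,v)\in\mathcal D. \tag{15}$$

Taking $u=\bar u$ shows that $\Lambda(\bar u,\bar v)=\min_v\Lambda(\bar u,v)$, a number independent of $\alpha$. Hence a single $\bar v$ serves for all $\alpha$. By approximation, (15) holds for every affine $\alpha$ that is positive on $S$.

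Suppose first that $\bar u\in\operatorname{ri}S$. The function $\Lambda(\cdot,\bar v)$ is differentiable at $\bar u$ along $S$. By (15), its derivative in a direction $d$ parallel to $S$ equals $\Omega\,\nabla\alpha^Td/\alpha(\bar u)$. This cannot hold both for $\alpha\equiv1$ and for an $\alpha$ that is nonconstant on $S$.

Suppose next that $\bar u\notin\operatorname{ri}S$. Then some affine $\alpha_0$ is nonnegative on $S$ and has $\alpha_0(\bar u)=0<\alpha_0(x^*)$. Use (15) with $(u,v)=(x^*,\bar v)$ and $\alpha=\alpha_0+s$. As $s\downarrow0$, the right side tends to $+\infty$ while the left side is fixed and finite. This is again impossible. $\square$

**Corollary 3.6.** *For $f\in C^\infty$, the following are equivalent.*

(i) *Every $1$-trajectory converges, for every convex $C^\infty$ objective $\tilde f$ with optimal set $S$ such that $\tilde f-f$ is flat on $S$.*

(ii) *Either $\kappa<\infty$ or $S$ is a single point.*

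*Proof.* All such objectives have the same cones $K_j$. Apply Lemma 2.2 and Theorems 3.3 and 3.5. $\square$

## 4. The trajectories with a general barrier exponent

### 4.1. Convergence of the trajectories

In the next theorem, case a), the value $r=1$ in case b), and the analytic instance of case c) are the primal convergence results of [9].

**Theorem 4.1.** *Let $x(t)$ be an $r$-trajectory.*

(i) *The trajectory converges to the analytic center in each of the following cases:*

a) *$r<1$;*

b) *$1\le r<2$ and $\kappa=1$;*

c) *$r\ge1$, $f\in C^\infty$, $\kappa<\infty$, and $a^T\nabla f$ is flat on $S$ for every $a\in V_\infty$. The conditions on $f$ hold if $f$ is analytic on $R^n$.*

(ii) *If $r=2$ and $\kappa=1$, then $x_N(t)/\sqrt{\nu(t)}$ has a limit $\bar\xi>0$. The trajectory converges to the unique minimizer of $\Psi+Q$ on $S$, where*

$$Q(u)=\min\big\{\tfrac12d^T\nabla^2f(u)d\ \big|\ Ad=0,\ d_N=\bar\xi\big\}.$$

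*Proof.* Let $t_l\to\infty$ with $x^l=x(t_l)\to\bar u\in S$, and put $\nu_l=\nu(t_l)$.

Proof of (i) a). The function $\Phi_t$ is continuous on $\mathcal P^+$, so (5) extends to $\mathcal P^+$. Thus $\Phi_{t_l}(x^l)\le\Phi_{t_l}(u)$ for all $u\in S$. In the limit, $\Psi(\bar u)\le\Psi(u)$.

Proof of (i) b) and (ii). Let $1\le r\le2$, and put $\varepsilon=\nu^{1/r}$ and $\xi(t)=x_N(t)/\varepsilon(t)$. By (8) and (9),

$$F(x)=(z_N^*)^Tx_N+g(x)\qquad\text{whenever }Ax=b. \tag{16}$$

By (16) and Lemma 2.2, the coordinates of $\xi(t)$ stay between two positive constants for large $t$. Also $\xi(t)$ lies in the subspace $Y_0=\{d_N\mid Ad=0\}$. Since $z_B(t)\to0$ and $\nabla f(x(t))\to\nabla f(x^*)$, (4) shows that every cluster point $\xi$ satisfies

$$\sum_{i\in N}\bar\omega_i\xi_i^{-r}d_i=\nabla f(x^*)^Td\qquad(d\in\ker A).$$

For two cluster points $\xi,\xi'$, take $d_N=\xi-\xi'$ and subtract the two equations. The strict monotonicity of $s^{-r}$ gives $\xi=\xi'$. Thus $\xi(t)\to\bar\xi>0$.

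Let $u\in S$ with $u_B>0$, and let $d\in\ker A$ with $d_N=\bar\xi$. Choose $d^l\to d$ in $\ker A$ with $d^l_N=\xi(t_l)$, and write $\varepsilon_l=\varepsilon(t_l)$. For large $l$, the point $u+\varepsilon_ld^l$ lies in $\mathcal P^{++}$ and has the same $N$-coordinates as $x^l$. When the two points are compared in (5), the linear term of (16) and the barrier terms indexed by $N$ cancel. Hence

$$\liminf\frac{g(x^l)}{\nu_l}+\Psi(\bar u)\le\lim\varepsilon_l^{2-r}\Big(\tfrac12d^T\nabla^2f(u)d+o(1)\Big)+\Psi(u). \tag{17}$$

For $r<2$, the inequality $g\ge0$ gives $\Psi(\bar u)\le\Psi(u)$. This proves (i) b).

Now let $r=2$. A nonnegative quadratic attains its minimum on an affine space, so $Q$ is well defined. The function

$$(u,d)\mapsto\tfrac12d^T\nabla^2f(u)d=\lim_{s\downarrow0}g(u+sd)/s^2$$

is jointly convex on $S\times R^n$. Hence $Q$ is convex on $S$.

For each vector $\xi$ of a basis of $Y_0$, choose a minimizer of $d^T\nabla^2f(\bar u)d$ subject to $Ad=0$ and $d_N=\xi$. Extending linearly gives a map $L:Y_0\to\ker A$ such that

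$$(L\xi)_N=\xi,\qquad \nabla^2f(\bar u)L\xi\perp\{d\in\ker A\mid d_N=0\}.$$

In particular, $L\bar\xi$ attains the minimum that defines $Q(\bar u)$.

Put $\tilde x^l=\bar u+\varepsilon_lL\xi(t_l)$. The vector $x^l-\tilde x^l$ lies in $\ker A$, has zero $N$-coordinates, and tends to zero. Since $f\in C^3$,

$$\nabla g(\tilde x^l)=\varepsilon_l\nabla^2f(\bar u)L\xi(t_l)+O(\varepsilon_l^2).$$

Therefore

$$g(x^l)\ge g(\tilde x^l)+\nabla g(\tilde x^l)^T(x^l-\tilde x^l)=\varepsilon_l^2\big(Q(\bar u)+o(1)\big).$$

Substituting in (17) and minimizing over $d$ gives $Q(\bar u)+\Psi(\bar u)\le Q(u)+\Psi(u)$. Strict convexity of $\Psi$ makes this minimizer unique, which proves (ii).

Proof of (i) c). Choose an admissible $q\ge\kappa$ with $U=V_\infty$. Every $a\in U$ has $a_N=0$. By Lemma 2.2, and by Lemma 3.2 with $\tau_l=\nu_l^{1/r}$,

$$x^l=\bar u+a^l+d^l,\qquad a^l\in U,\quad d^l\in E,\quad \|d^l\|=O\big(\nu_l^{1/(rq)}\big).$$

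Flatness gives $|a^T\nabla f(u+d^l)|\le o(\nu_l)\|a\|$, uniformly for $u\in S$ and $a\in U$. Use convexity at $\bar u+d^l$, and then integrate along the segment from $\bar u+d^l$ to $u+d^l$. For every $u\in S$ this yields

$$F(x^l)\ge F(\bar u+d^l)+o(\nu_l)=F(u+d^l)+o(\nu_l).$$

If $u_B>0$, then for large $l$ the point $u+d^l$ lies in $\mathcal P^{++}$ and has the same $N$-coordinates as $x^l$. So (5) gives $\Psi(\bar u)\le\Psi(u)$. Analytic objectives are covered by Lemma 2.5(iv). $\square$

The term $Q$ cannot be dropped. If $x_3$ is added to the objective of Example 3.4 and $\bar\omega=e$, then $\kappa=1$ and $Q(u)=1/\beta(u_1)$.

### 4.2. Nonconvergence of the trajectories

**Theorem 4.2.** *Let $n=4$, with the single equality constraint $x_1+x_2+x_3=1$. There are convex functions $f_0,f_1\in C^\infty(R^4)$, both with optimal value $0$ and optimal set $S=\{x\in\mathcal P^+\mid x_4=0\}$, that have the following properties.*

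(i) *On $\mathcal P^+$ near $S$, $f_0\ge\operatorname{dist}(\cdot,S)^2$, and $\kappa=2$. For each $r>1$, every $r$-trajectory for $f_0$ has both $e_1$ and $e_2$ as cluster points.*

(ii) *On $\mathcal P^+$, $f_1\ge\operatorname{dist}(\cdot,S)$, and $\kappa=1$. For each $r>2$, every $r$-trajectory for $f_1$ has both $e_1$ and $e_2$ as cluster points.*

*Proof.* Write $\hat x=(x_1,x_2,x_3)$. Let $\rho_l=2^{-l}$ and $\epsilon_l=c_1\exp(-l^2)$. Let $\alpha_l=1+x_1$ for odd $l$, and $\alpha_l=1+x_2$ for even $l$. Define

$$H(\hat x)=\sum_{l\ge1}\epsilon_l\,\psi\big(x_3/\rho_l-\alpha_l(\hat x)\big).$$

Since $\sum_l\epsilon_l\rho_l^{-j}<\infty$ for every $j$, the function $H$ is $C^\infty$. It is also convex and nonnegative. Fix $c_1>0$ so small that $H\le1/2$ for $\|\hat x\|\le5$.

The function $s^2/s'$ is jointly convex for $s'>0$ and nonincreasing in $s'$, and $1-H$ is concave. Hence $x_4^2/(1-H(\hat x))$ is convex for $\|x\|<5$. Let $f_0$ be obtained from it by Lemma 2.6, and put $f_1=f_0+x_4$.

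On $\mathcal P^+$ we have $\operatorname{dist}(x,S)=x_4$, so the claims about the optimal set and the growth are immediate. Lemma 2.5(ii) gives $\kappa=1$ for $f_1$ and $\kappa\le2$ for $f_0$. For $f_0$ we have $e_4\in K_1$, so $\kappa=2$.

Let $\theta\in\{0,1\}$ and $r>1+\theta$, and consider an $r$-trajectory for $f_\theta$. By Lemma 2.2, $x_4\to0$, and so $\|x\|<2$ for large $t$. The fourth column of $A$ is zero, so (4) gives

$$\theta+\frac{2x_4}{1-H(\hat x)}=\nu\,x_4^{-r}\big(\bar\omega_4+o(1)\big).$$

Thus the positive continuous function $\tau=\nu/x_4^2$ satisfies

$$\tau=O\big(x_4^{r-2}(\theta+x_4)\big)\to0.$$

For large $l$, choose $t_l\to\infty$ with $\tau(t_l)=\epsilon_l\rho_l^{r-1}/l$, and put $x^l=x(t_l)$. Fix $x_4=x_4^l$ in (5), multiply by $\rho_l^{r-1}$, and drop constants. We find that $\hat x^l$ minimizes

$$\Gamma_l(\hat x)=\frac{l}{\epsilon_l}\,\frac{H(\hat x)}{1-H(\hat x)}+\omega_3\,\phi\Big(\frac{x_3}{\rho_l}\Big)+\rho_l^{r-1}\Big(\omega_1\phi(x_1)+\omega_2\phi(x_2)-\sum_{i=1}^3p_ix_i\Big)$$

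over the open simplex, where $\omega=\omega(t_l)$.

Let $l$ be odd, fix $0<s<1$, and consider the point

$$\big(s,\ 1-s-(1+s)\rho_l,\ (1+s)\rho_l\big),$$

which lies in the open simplex for large $l$. The $l$th term of $H$ vanishes there. So do the earlier terms, because $x_3/\rho_j\le1\le\alpha_j$ for $j<l$. The later terms add up to

$$O\Big(\sum_{j>l}\epsilon_j2^j\Big)=o(\epsilon_l/l).$$

Therefore $\limsup\Gamma_l(\hat x^l)\le\bar\omega_3\phi(1+s)$ along odd $l$.

Since $r>1$, the function $\phi$ is positive and strictly decreasing. The first two terms of $\Gamma_l$ are thus nonnegative, and the third is at least $-C\rho_l^{r-1}$. The bound on the first term gives $\psi(x_3^l/\rho_l-1-x_1^l)=O(1/l)$, and so

$$x_3^l/\rho_l\le1+x_1^l+o(1).$$

The bound on the second term gives $\liminf x_3^l/\rho_l\ge1+s$. Hence $\liminf x_1^l\ge s$ for every $s<1$, which means that $x^l\to e_1$ along odd $l$. Exchanging the roles of $x_1$ and $x_2$ shows that $x^l\to e_2$ along even $l$. $\square$

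### 4.3. The exact thresholds

For $k\in\{1,2,\dots,\infty\}$, let $\mathcal C_k$ be the class of problems (P), in any dimension, that satisfy Assumption 1 and have $f\in C^\infty$ and $\kappa\le k$.

**Theorem 4.3.** *Fix any one of the three trajectories, and let $r=\gamma_1/\gamma_2$. Its primal component converges for all problems in $\mathcal C_k$, all weights and all interior initial points if and only if $r$ lies in the range below.*

| Class | Range |
|---|---|
| $k=1$ (strict complementarity) | $0<r\le2$ |
| $2\le k<\infty$ | $0<r\le1$ |
| $k=\infty$ (no complementarity condition) | $0<r<1$ |

*For each $r$ outside the range, the class contains a problem on which convergence fails for every choice of weights and interior initial point.*

*Proof.* By Lemma 2.1, convergence in these ranges follows from Theorems 3.3 and 4.1. Theorem 4.2 supplies the required problem for $r>2$ with any $k$, and for $r>1$ with $k\ge2$.

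The remaining case is $r=1$, $k=\infty$. Take $f(x)=\psi(x_3)$ on the simplex $\{x\in R^3\mid e^Tx=1,\ x\ge0\}$. Then $S=[e_1,e_2]$. Also $e_3-e_1\in K_j$ for all $j$, so $\kappa=\infty$. Theorem 3.5 supplies the problem. $\square$

## 5. Conclusions

For strictly feasible problems with a $C^\infty$ convex objective and a nonempty bounded optimal set, a bound on the order of complementarity determines exactly which barrier exponents guarantee convergence of the three trajectories. With the logarithmic barrier, finite order suffices. When the solution is not unique, no weaker condition on the derivatives of the objective along the optimal set does. With strict complementarity, convergence extends up to and including the inverse barrier, and $C^3$ smoothness is enough. At both endpoints the limit can differ from the analytic center, and it is characterized by a convex minimization problem. We have not determined the least smoothness needed in Theorem 3.3 for a given order.
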